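# The Feedback Cost of Low Delay in Distributed Source Coding: An Exact Heavy-Traffic Law for In-Order Delivery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node streams its observations to a second node that holds correlated observations. The link capacity exceeds the conditional entropy by a small gap $\Delta$. Chen, Li and Koksal obtained delays of order $\Delta^{-2}$ when the encoder does not know the time-varying joint statistics, and of order $\Delta^{-1}$ when it does. We determine how much the encoder must be told in order to attain delays between these two orders.

We consider i.i.d. finite-alphabet source blocks, which include their source at any fixed block size. The link is noiseless, or is any discrete memoryless channel with a unique capacity-achieving input distribution. Blocks are delivered in order, with outage probability at most $\Delta^\kappa$ for a fixed $\kappa\ge 6$. The nodes share randomness, and feedback is noiseless, instantaneous and measured by its entropy rate. For mean delays $\Delta^{-1}\ln(1/\Delta)\ll D\ll\Delta^{-2}$, we prove that the least feedback rate over all such strategies is
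$$\frac1{4D}\left[\ln\frac{\pi eV}{4D\Delta^2}+o(1)\right].$$
Here $V$, assumed positive, is the variance of the part of the information density that the encoder cannot observe.

**Index Terms:** Lossless distributed source coding, limited feedback, delay optimal control, heavy-traffic analysis.

## I. Introduction

When two nodes observe the same scene, one can convey its observations to the other at any rate above their conditional entropy [2]. The number of bits that a particular stretch of observations needs is random, however, and depends on what the decoder has seen. An encoder that does not know this number must either send more than is needed or wait until the fluctuations average out. On a heavily loaded link it has to wait.

Chen, Li and Koksal [1] studied this delay for a source whose joint statistics change from block to block. With a gap $\Delta$ between the link rate and the mean conditional entropy, they gave two classes of strategies with delay of order $\Delta^{-2}$. They noted that knowledge of the statistics reduces the order to $\Delta^{-1}$, and called the change a phase transition. Their analysis leaves open how much knowledge the reduction takes, and what less knowledge can buy.

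We answer this question for in-order delivery with polynomially small outage. The decoder may send the encoder any feedback, and is charged for its entropy. Under the assumptions of Sections II and III, and for $\Delta^{-1}\ln(1/\Delta)\ll D\ll\Delta^{-2}$, the least feedback rate $\rho^*$ that permits mean delay $D$ satisfies
$$\Delta=(1+o(1))\sqrt{\frac{\pi eV}{4D}}\;e^{-2\rho^*D}.\tag{1}$$
Thus, in this range, each further bit of feedback per $2D$ blocks halves the gap.

**Sample scenario:** A camera streams video to a recorder that films the same street from another angle. The correlation between the views changes as people move, and the camera cannot see it. The recorder can signal back, but the reverse channel is scarce. Equation (1) gives the amount of information these signals must carry for a given link utilization and playback delay.

**Background, Related Work, and Contributions:** Streaming Slepian–Wolf coding without feedback has been studied through error exponents [3], including the cost of the encoder's ignorance of the side information [4]. Sahai [5] showed that feedback improves delay exponents in channel coding. Streaming without feedback near the first-order limit is treated in [6], [7]. For packet erasures, Joshi, Kochman and Wornell [8] studied how the frequency of feedback affects in-order delivery for particular classes of codes.

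Incremental transmission with acknowledgements is classical, and was applied to Slepian–Wolf coding in [9], [10]. For a single message, Polyanskiy, Poor and Verdú [11] showed that stop feedback removes the square-root backoff from capacity; see [12] for a recent second-order converse. Achievability bounds with restricted decoding times appear in [13], [14]. These results do not determine the feedback entropy needed by a streaming code, which need not divide its input into messages at all.

The idea of lower bounding protocol information under a delay constraint is due to Gallager [15]. The source term of $V$ is the variance that governs variable-rate Slepian–Wolf coding [16]. The constant in (1) is that of high-resolution entropy-coded scalar quantization [17], which also governs causal lossy coding [18].

Our contributions are as follows.

**(1)** We prove the converse part of (1) for all in-order strategies, including nonlinear, time-varying and infinite-memory ones (Theorem 3). This is the main result. No degradedness among the possible statistics is assumed.

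**(2)** We show that a strategy with equal batches and equally spaced decoding attempts meets the converse (Theorems 1 and 2). It is assembled from the ideas in [3], [9], [11].

**(3)** We deduce that the transition described in [1] is gradual in the feedback rate $\rho$ (Theorem 4). In-order delay $o(\Delta^{-2})$ is possible exactly when $\rho\gg\Delta^2$. For $\Delta^2\ll\rho\ll\Delta$, the optimal delay is asymptotic to $(4\rho)^{-1}\ln(\rho/\Delta^2)$, whose leading constant depends on neither the source nor the link.

## II. System Model

Information is measured in nats. We write $x^\pm=\max(\pm x,0)$ and $X^t=(X_1,\dots,X_t)$.

We begin with the **source model**. In block $t$, nodes $X$ and $Y$ observe $X_t$ and $Y_t$. The pairs $(X_t,Y_t)$ are i.i.d. on finite alphabets. Put
$$\imath(x|y)=-\ln P(x|y),\qquad \imath_t=\imath(X_t|Y_t),$$
$$H=\mathbb E\,\imath_t>0,\qquad V_s=\mathbb E\operatorname{Var}(\imath_t\mid X_t).$$
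The source of [1], at any fixed block size $n$, is a special case. Let $X_t$ and $Y_t$ consist of the $n$ symbols seen by each node together with the index of the marginal distributions, which [1] reveals to both nodes. The joint distribution of the block remains hidden.

The **link** is a discrete memoryless channel $W(u|m)$ with capacity $C>0$ and a unique capacity-achieving input distribution $P^*$. Put $q=P^*W$, $\jmath(m;u)=\ln[W(u|m)/q(u)]$ and $I(m)=\sum_uW(u|m)\jmath(m;u)$. Then $I(m)\le C$, with equality on the support of $P^*$. Let $V_c$ be the variance of $\jmath$ under input $P^*$. The noiseless link of [1] has $V_c=0$.

The link is used $\lfloor\nu t\rfloor$ times in the first $t$ blocks. We define
$$c=\nu C,\qquad \Delta=c-H,\qquad V=V_s+(H/C)V_c,$$
and assume $V>0$. Heavy traffic means $\Delta\downarrow0$, with the source and $W$ fixed. The parameter $\eta$ of [1] corresponds to $\Delta/c$.

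A **strategy** uses a random seed $\omega$ known to both nodes. In block $t$, node $X$ sends an input string $M_t$ that is a function of $(\omega,X^t,Z^{t-1})$. Node $Y$ receives the output string $U_t$ and returns a discrete symbol $Z_t$ that is a function of $(\omega,Y^t,U^t)$. We write $\jmath_t$ for the sum of $\jmath$ over the channel uses in block $t$. The **feedback rate** is
$$\rho=\limsup_{t\to\infty}\frac1t\sum_{i\le t}H(Z_i\mid\omega,X^i,Z^{i-1}).$$
This counts everything the encoder learns from node $Y$, including what it learns from timing and silence. A lower bound on $\rho$ also bounds the mean length of prefix-free feedback messages. Our upper bound concerns entropy only.

In our **delay model**, node $Y$ delivers an estimate $\hat X_t$ at a stopping time $g(t)\ge t$ of its observations. Delivery is *in order*: $g(t)\le g(t+1)$. Both classes of strategies in [1] have this property. The mean delay is $\limsup_t t^{-1}\sum_{i\le t}\mathbb E[g(i)-i]$.

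## III. Problem Statement

Fix $\kappa\ge6$ and let $\epsilon=\Delta^\kappa$. We seek
$$\rho^*(\Delta,D)=\inf\big\{\rho:\ \text{mean delay}\le D,\ \ \mathbb P\{\hat X_t\ne X_t\}\le\epsilon\ \text{ for all }t\big\},$$
where the infimum is over all strategies of Section II. The outage has to vanish with $\Delta$. Otherwise, discarding a fraction $\epsilon/2$ of the blocks would take the system out of heavy traffic.

**Illustrative scenarios:** The following heuristics explain the form of (1). Suppose that blocks are decoded in batches of $\tau$, so that $D\approx\tau/2$. The spare capacity is $\Delta\tau$ per batch. The amount that a batch needs is roughly Gaussian, with a hidden variance $V\tau$.

(1) *No feedback.* The spare capacity must cover the fluctuation, which forces $\tau\gtrsim V/\Delta^2$.

(2) *Quantized feedback.* The encoder learns the needed amount, rounded up on a lattice of step $2\Delta\tau$. The mean excess is $\Delta\tau$, and the entropy is about $\ln[\sqrt{2\pi eV\tau}/(2\Delta\tau)]$ per batch. This gives (1).

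The difficulty is to rule out everything else. A strategy might overlap its batches, let the decoder choose their boundaries, or spread the feedback over time.

## IV. Proposed Approach

Fix $\theta\in(0,1)$ and a batch size $\tau$, and set
$$\lambda=\lceil\tau^{2/3}\rceil,\qquad r=\lfloor2(1-\theta)\Delta\tau/c\rfloor,\qquad\alpha=\ln(2\tau^2/\epsilon).$$

---

**Algorithm 1 (Wait-to-Acknowledge Strategy).**

**Observation:** Batch $k$ consists of blocks $(k-1)\tau+1,\dots,k\tau$. It is served during blocks $s_k+1,\dots,s_k+N_k$, where $s_1=\lambda$ and $s_{k+1}=\max\{s_k+N_k,\ k\tau+\lambda\}$. Below, source blocks are numbered within the batch and link blocks within the service.

**Encoding:** In its $i$th block of service, node $X$ sends a string $m_i(x)$ indexed by the first $\min(i+\lambda,\tau)$ blocks of the batch $x$. Strings with different $k$, $i$ or index are drawn independently from $\omega$, with i.i.d. $P^*$ symbols.

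**Decoding:** The *checkpoints* are the integers in $[\tau-\lambda,\tau+\lambda]$ that are congruent modulo $r$ to a fresh uniform offset drawn from $\omega$. Let
$$\Sigma_x(i,j)=\sum_{l\le i}\jmath(m_l(x);U_l)-\sum_{l\le j}\imath(x_l|Y_l).$$
A candidate $x$ *passes* at checkpoint $i$ if
$$\Sigma_x(i,\tau)\ge\alpha\qquad\text{and}\qquad\Sigma_x((j-\lambda)^+,j)\le0\quad(0\le j<\tau).\tag{2}$$
The service length $N_k$ is the first checkpoint at which a candidate passes, or the last checkpoint if none does. Node $Y$ then delivers a passing candidate, or an arbitrary one if there is none, and sends $Z_t=1$. At all other times $Z_t=0$.

---

**Theorem 1.** *Let $\Delta^2\tau\to0$ and $\Delta\tau/\ln(1/\Delta)\to\infty$. For small $\Delta$, uniformly in $k$ and conditionally on $s_k$, batch $k$ is decoded wrongly with probability at most $\epsilon$, and*
$$\mathbb EN_k\le\tau-\frac{\theta\Delta\tau}{2c},\qquad\mathbb E(N_k-\tau)^2=O(\tau),\tag{3}$$
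$$\mathbb E\Big(cN_k-\sum_{l\le\tau}\mathbb E[\imath_l\mid X_l]\Big)^2\le(1+o(1))V\tau.\tag{4}$$

The proof is given in the Appendix.

## V. Performance Bounds

Throughout this section,
$$b=\tfrac12\ln\frac{\pi eV}{4D\Delta^2}.$$
Equation (1) is equivalent to $2D\rho^*=b+o(1)$.

### A. Feedback Upper Bound

**Theorem 2.** *If $D\Delta^2\to0$ and $D\Delta/\ln(1/\Delta)\to\infty$, then $2D\rho^*(\Delta,D)\le b+o(1)$.*

*Proof.* Use Algorithm 1. The waiting times $Q_k=s_k-(k-1)\tau-\lambda$ satisfy $Q_{k+1}=(Q_k+N_k-\tau)^+$. As in Kingman's bound [19], squaring and using (3) gives
$$\mathbb EQ_{k+1}^2\le\mathbb EQ_k^2-(\theta\Delta\tau/c)\,\mathbb EQ_k+O(\tau).$$
The long-run average of $\mathbb EQ_k$ is therefore $O(1/(\theta\Delta))$. Block $j$ of batch $k$ has delay $\lambda+Q_k+N_k-j$. Hence the mean delay is at most $D$ for some
$$\tau=2D-O\big(D^{2/3}+1/(\theta\Delta)\big).\tag{5}$$

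The feedback is uncertain only at checkpoints. At those times node $X$ knows the whole batch, $s_k$ and the offset. By the chain rule, the feedback entropy spent on batch $k$ is at most the entropy of $N_k$ given these three quantities. An integer variable with mean squared prediction error $s^2$ has conditional entropy at most $\frac12\ln[2\pi e(s^2+1/12)]$. Since $r=o(\sqrt\tau)$, inequality (4) gives
$$\rho\tau\le\ln\frac{\sqrt{2\pi eV\tau}}{cr}+o(1)=b-\ln(1-\theta)+o(1).$$
As $b=O(\ln(1/\Delta))$, equation (5) gives $b\,(2D/\tau-1)\to0$. Letting $\theta\downarrow0$ completes the proof. ∎

### B. Feedback Lower Bound

**Theorem 3.** *Let $D\Delta^2\to0$ and $D\Delta\to\infty$. Every in-order strategy with mean delay at most $D$ and outage at most $\Delta^6$ per block satisfies $2D\rho\ge b-o(1)$, uniformly over strategies.*

We divide time into epochs, each of which delivers some of the blocks that arrived during it. On delivery, the hidden fluctuation of those blocks appears directly in the amount of link capacity wasted (Lemma 1). Keeping the waste small forces the feedback to quantize this fluctuation (Lemma 2). A small mean delay forces many epochs (Lemma 3).

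**Parameters.** Fix $\Theta\ge2$. The constants in terms written $O(1/\Theta)$ do not depend on $\Theta$. Other asymptotic terms refer to $\Delta\downarrow0$ with $\Theta$ fixed. All are uniform over strategies.

Let $\delta=1/\lceil b^{1/4}\rceil$ and $\beta=\delta^8$. Let $\tau$ be the least multiple of $1/\beta$ with $\tau\ge2D$, and put $w=\Delta\tau$ and $T=\lceil\Delta^{-4}/\tau\rceil$. Then $b\to\infty$, $w\to\infty$, $b=O(\ln(1/\Delta))$, and
$$\ln\frac{\sqrt{2\pi V\tau}}{2w}=b-\tfrac12+o(1).\tag{6}$$

**Reduction to one frame.** Split time into frames of $T\tau$ blocks. For a given frame, let $D'$ be the average expected delay of its blocks and $\rho'$ the average of its feedback entropies. We shall prove
$$\rho'\tau+1+o(1)\ \ge\ 2b'(1-D'/\tau),\qquad b'=b+1-O(1/\Theta)-o(1),\tag{7}$$
with the same $b'$ for all frames. We may assume $D'\le\tau$, since (7) is trivial otherwise. We include the entire history before the frame in $\omega$, which can only reduce the feedback entropies, and number the blocks of the frame from 1.

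**Waste.** Define
$$L_t=\ln\frac{P(Y^t,U^t\mid\omega)}{P(Y^t)\,q(U^t)},$$
where $q$ is extended to strings as a product. For an interval $J$ of blocks, let
$$S_J=\sum_{t\in J}\big(\jmath_t-\imath_t-\mathbb E[\jmath_t-\imath_t\mid X_t,M_t]\big),\qquad\sigma_J^2=\sum_{t\in J}\operatorname{Var}(\jmath_t-\imath_t\mid X_t,M_t).$$
For $J=\{t+1,\dots,t+j\}$ and $t'\ge t+j$, put
$$R=-\ln P(X_J,M_J\mid\omega,Y^{t'},U^{t'})\ge0,\qquad\Lambda=L_{t'}-L_t-R.\tag{8}$$

For a feedback string $z$, let $P_z$ be the law of the system in which the encoder is fed $z$ regardless of what node $Y$ observes. The true law equals $P_z$ on the outcomes whose $(\omega,Y,U)$ generate $z$. This condition does not involve $X$. On those outcomes, therefore, $L$, $R$ and $\Lambda$ have the same values whether they are computed from the true law or from $P_z$.

**Lemma 1.**

*(a) For stopping times $t\le t'\le T\tau$ of node $Y$, $\mathbb E(L_{t'}-L_t)^-\le1$.*

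*(b) $\mathbb EL_{T\tau}+\mathbb E\sum(C-I(m))\le(1+o(1))wT$, where the sum runs over the input symbols $m$ sent in the frame.*

*(c) Under $P_z$, condition on $\omega$, on all the $X_i$, and on all $(Y_i,U_i)$ with $i\notin J$. Then $\Lambda-S_J$ is constant, and $S_J$ is a sum of independent, bounded, centered variables of total variance $\sigma_J^2$.*

*Proof.* The process $e^{-L_t}$ is a supermartingale for node $Y$, and so $\mathbb Ee^{-(L_{t'}-L_t)}\le1$. Since $x^-\le e^{-x}$, this gives (a).

For (b), Bayes' rule gives
$$L_t=\sum_{i\le t}(\jmath_i-\imath_i)-\ln P(X^t\mid\omega,Y^t,U^t).$$
The left side of (b) is thus at most $wT+C+H(X^{T\tau}\mid\omega,Y^{T\tau},U^{T\tau})$. If $G$ blocks of the frame are undelivered at its end, their delays sum to at least $G^2/2$. Hence $\mathbb EG\le\tau\sqrt{2T}$. Some block of the frame is in outage with probability at most $T\tau\Delta^6$. By Fano's inequality, the conditional entropy is $O(1+\tau\sqrt T+(T\tau)^2\Delta^6)=o(wT)$.

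For (c), note that
$$L_{t'}-R=\ln\frac{P_z(X_J,M_J,Y^{t'},U^{t'}\mid\omega)}{P(Y^{t'})\,q(U^{t'})}.$$
Under $P_z$, the inputs are functions of $\omega$ and $X$ alone. The numerator therefore depends on $(Y_J,U_J)$ only through the factor $\prod_{i\in J}P(Y_i|X_i)W(U_i|M_i)$. Also, $\ln[P(y|x)/P(y)]=-\imath(x|y)-\ln P(x)$, and $L_t$ does not depend on $(Y_J,U_J)$. So $\Lambda-S_J$ is constant. Given $\omega$ and $X$, all the $Y_i$ and $U_i$ are independent under $P_z$, which proves the last claim. ∎

**Quantization.** Define the penalty $h(x)=(x^++\Theta x^-)/w$.

**Lemma 2.** *Let $S$ be a sum of independent centered variables, bounded by a fixed constant, with total variance $\sigma^2\ge V\beta\tau/2$. Let $\psi(s)=\min\{s^2/(2\sigma^2),\Theta\}$. For $p\in(0,1]$ and $\Gamma\in\mathbb R$, put*
$$f=\Big[2+\ln\frac{p\,\sigma\sqrt{2\pi}}{2w}+\psi(S)-h(S+\Gamma)\Big]^+.\tag{9}$$
*Then $\mathbb Ef\le(1+1/\Theta+o(1))\,p$, uniformly in $p$, $\Gamma$ and $S$.*

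*Proof.* By (6), $\sigma/w\to\infty$. The function (9) vanishes outside the interval
$$|S+\Gamma|\le w\big(3+\Theta+\ln(\sigma/w)\big),$$
which has length $o(\sigma)$. On this interval $\psi$ varies by $o(1)$. Let $\psi_0$ be its maximum there, and put
$$y=2+\ln\frac{p\,\sigma\sqrt{2\pi}}{2w}+\psi_0 .$$
If $y\le0$, then $f=0$. Otherwise $f\le[y-h(S+\Gamma)]^+$. This is a tent function supported in the same interval, with area $\frac12y^2w(1+1/\Theta)$ and total variation $2y$. On the interval, the $N(0,\sigma^2)$ density is at most $(1+o(1))e^{-\psi_0}/(\sigma\sqrt{2\pi})$. The Berry–Esseen theorem gives
$$\mathbb Ef\le(1+1/\Theta+o(1))\,\frac{y^2e^{2-y}}4\,p+O(y/\sigma).$$
Finally, $y^2e^{2-y}\le4$ and $y/\sigma\le e^y/\sigma=O(p/w)$. ∎

**Epochs.** We now measure time in units of $\tau$ blocks, so that the frame is $(0,T]$. The grid $\beta\mathbb Z$ divides it into *cells* of $\beta\tau$ blocks. For $s>0$, let $\gamma(s)$ be the first grid point by which block $\lceil s\tau\rceil$ has been delivered, or $T$ if that is smaller. In-order delivery makes $\gamma$ nondecreasing. Moreover, $\gamma(s)\ge\min(s,T)$ and
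$$\mathbb E\int_0^T(\gamma(s)-s)\,ds\le T(D'/\tau+2\beta).\tag{10}$$

Start from $a_0=v_0=0$. For $k\ge1$, set $a_k=\gamma(v_{k-1}+\beta)$. Toss a coin that is independent of the system and shows heads with probability $60\delta$. Choose $v_k$ by the first rule that applies:

- **(A)** If the coin shows heads, $v_k=a_k$.
- **(B)** If $v_{k-1}+1\in[a_k+\delta,\,a_k+3\delta]$, then $v_k=v_{k-1}+1$.
- **(C)** Otherwise, $v_k=a_k+2\delta$.

Stop at the first index $K$ with $a_K=T$; clearly $K\le T/\beta$. Given the coins, each $v_k$ is a grid-valued stopping time of node $Y$. Epoch $k$ is the interval $(v_{k-1},v_k]$. It is *regular* if it uses rule (B) and $\gamma(v_k-4\delta)\le v_k$.

Rule (B) gives regular epochs a common length, so that identifying their endpoints costs no entropy. Rule (A) keeps this rounding from reducing the number of epochs too much.

Put $x_k=a_k-a_{k-1}$ and
$$A_k^\pm=\int_{a_{k-1}}^{a_k}(\gamma(s)-a_k)^\pm\,ds,\qquad d_k=(1-x_k)^2+2A_k^+,\qquad\mathcal D=\mathbb E\sum_{k\le K}d_k.$$

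**Lemma 3.** *The number $K$ of epochs and the number $K_{\rm ir}$ of irregular epochs satisfy*
$$\mathbb EK\ge2T(1-D'/\tau-3\beta)+\tfrac12\mathcal D,\tag{11}$$
$$\mathbb EK_{\rm ir}\le1+121\,\delta\,\mathbb EK+2\delta^{-3}\mathcal D.\tag{12}$$

*Proof.* Direct integration gives
$$2x_k-2\int_{a_{k-1}}^{a_k}(\gamma(s)-s)\,ds=1-d_k+2A_k^-.\tag{13}$$
For $k\ge2$, condition on $\gamma$ and on the first $k-2$ coins. These determine $a_{k-1}$ and whether $k\le K$. Use the superscripts $0$ and $1$ for the quantities of step $k$ when coin $k-1$ shows heads and tails, respectively. Let $y=x^1-x^0\ge0$. Since $\gamma$ is nondecreasing and $v_{k-1}\le a_{k-1}+3\delta$,
$$A^{-,0}\le\beta x^0,\qquad A^{-,1}\le\beta x^1+3\delta y,\qquad A^{+,0}\ge y\,(x^0-4\delta).$$
If $x^0\ge\frac12$, the last inequality gives $y\le2d^0$. If $x^0<\frac12$, then $d^0\ge\frac14$ and $y\le x^1\le\frac54+(1-x^1)^2$. In both cases $y\le5d^0+d^1$. Averaging over coin $k-1$ yields
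$$\mathbb E[2A_k^-]\le2\beta\,\mathbb Ex_k+6\delta(1-60\delta)(5d^0+d^1)\le2\beta\,\mathbb Ex_k+\tfrac12\mathbb Ed_k .$$
For $k=1$ we have $A_1^-\le\beta x_1$ directly. Summing (13), and using (10) and $\sum x_k=T$, proves (11).

For (12), rule (A) is used $60\delta\,\mathbb EK$ times on average. Suppose that epochs $j<k$ use rule (C) and all epochs between them use rule (B). Then
$$v_{k-1}+1-a_k=2\delta+\sum_{j<i\le k}(1-x_i)\notin[\delta,3\delta],$$
so $\sum_{j<i\le k}|1-x_i|>\delta$. The number of uses of (C) therefore exceeds that of (A) by at most
$$1+\delta^{-1}\sum_{i\le K}|1-x_i|\ \le\ 1+\delta K+\delta^{-3}\sum_{i\le K}d_i.$$
Finally, suppose that an irregular epoch uses (B). Then $x_k\ge1-3\delta$, and $\gamma(s)>a_k+\delta$ on $[a_k-\delta,a_k]$. Hence $d_k\ge2\delta^2$. Adding the three contributions proves (12). ∎

Let $J_k^*=(v_{k-1},\,v_{k-1}+1-4\delta]$. Call a cell $J$ *atypical* if $|\sigma_J^2/(V\beta\tau)-1|>1/\Theta$. Call epoch $k$ *spoiled* if $v_{k-1}>T-1$, or $v_k\ge T$, or $J_k^*$ contains an atypical cell.

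**Lemma 4.** *The expected number of spoiled epochs is $o(T/b)$.*

*Proof.* In an atypical cell, either the type of the $X_t$ is bounded away from their distribution, or the input type $P$ is bounded away from $P^*$. The first event has probability $e^{-\Omega(\beta\tau)}$.

The continuous function $\sum_mP(m)(C-I(m))+\|PW-q\|_1$ vanishes only at $P^*$, by uniqueness. In the second event, one of its two terms is therefore bounded away from zero. If it is the first term, the cell contributes $\Omega(\beta\tau)$ to the sum in Lemma 1(b).

If it is the second term, then by Azuma's inequality the output type is bounded away from $q$, except on an event of probability $e^{-\Omega(\beta\tau)}$. Such output types have probability $e^{-\Omega(\beta\tau)}$ under i.i.d. $q$. The expected increment $l$ of $L$ over the cell is a conditional relative entropy. By data processing, these output types have true probability $O((l+1)/(\beta\tau))$.

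Summing over cells and using Lemma 1(b), the expected number of atypical cells is $O(T\Delta/\beta^2)$. Each spoils at most $1/\beta$ epochs. The end of the frame spoils $O(1/\beta)$ more. Since $1/\beta=O(b^2)$, the total is $o(T/b)$. ∎

*Proof of Theorem 3.* Give each epoch with $v_k<T$ a window $J_k$ and a type $\ell$, as follows. A regular epoch has $J_k=J_k^*$ and $\ell=0$. For an irregular epoch, $J_k$ is its first cell and $\ell$ is its number of cells. In both cases, all blocks up to the end of $J_k$ have been delivered by time $v_k$. The start of an epoch and its type determine its window and its end. Assign the types weights $\mu_0=1$ and $\mu_\ell=\beta/\ell^2$, so that $\sum_\ell\mu_\ell=1+o(1)$.

Define $R_k$ and $\Lambda_k$ by (8), with window $J_k$ and $t'=v_k\tau$. Let
$$F_k=-\sum_{t\in\text{epoch }k}\ln P(Z_t\mid\omega,X^t,Z^{t-1}).$$
For an unspoiled epoch, let $f_k$ be the quantity (9) with
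$$p=\mu_\ell e^{-F_k},\qquad S=S_{J_k},\qquad\sigma=\sigma_{J_k},\qquad S+\Gamma=\Lambda_k.$$
Also put
$$\psi_k^*=\min\Big\{\frac{S_{J_k^*}^2}{2(1+1/\Theta)V\tau},\ \Theta\Big\}.$$

By (6) and (9), every unspoiled epoch satisfies
$$F_k+h(\Lambda_k)+f_k\ \ge\ b+\tfrac32+\psi_k^*-O(1/\Theta)-o(1)-\mathbf 1_{\{k\text{ irregular}\}}\big(O(\ln b)+2d_k\big).\tag{14}$$
Indeed, a regular epoch has $(1-1/\Theta)(1-4\delta)\le\sigma^2/(V\tau)\le1+1/\Theta$. An irregular epoch has $\sigma^2\ge V\beta\tau/2$ and length at most $x_k+3\delta\le2+d_k$, so that $-\ln\mu_\ell\le O(\ln b)+2d_k$.

We sum (14) over the unspoiled epochs, denoted by $\sum'$, and estimate four terms.

*Feedback.* The epochs are disjoint, so
$$\mathbb E{\textstyle\sum'}F_k\le\rho'\tau T.\tag{15}$$

*Waste.* The pair $(X_{J_k},M_{J_k})$ is determined by $\omega$, the feedback, and the source blocks up to the end of $J_k$. Node $Y$ can therefore compute it at time $v_k$, unless some block of the frame is in outage. Fano's inequality at the stopping times $v_k<T$ gives
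$$\mathbb E{\textstyle\sum'}R_k\le\mathbb EK+O((T\tau)^2\Delta^6)=\mathbb EK+o(wT).$$
Consider the increments of $L$ over all epochs, truncated at $T$. By Lemma 1(a), their negative parts have expected sum at most $\mathbb EK$. Their positive parts thus have expected sum at most $\mathbb EL_{T\tau}+\mathbb EK$. Since $R_k\ge0$ and $w\to\infty$, Lemma 1(b) gives
$$\mathbb E{\textstyle\sum'}h(\Lambda_k)\le(1+o(1))T+o(1)\,\mathbb EK.\tag{16}$$

*Quantization.* Condition on the coins and on the full history up to $v_{k-1}$. Fix a type $\ell$ and a feedback string $z$ for an epoch of that type. On the outcomes that generate $z$, the true law equals $P_z$. Since $f\ge0$, the contribution of $(\ell,z)$ to the expectation of $f_k$ is at most the $P_z$-expectation of (9) on the event $\sigma^2\ge V\beta\tau/2$.

Under $P_z$, both $p$ and $\sigma$ are fixed by the conditioning in Lemma 1(c). By Lemma 2, this contribution is at most $(1+1/\Theta+o(1))\,\mu_\ell\,\mathbb Ee^{-F_k(z)}$. The expectation here is over the source blocks $X_t$, whose law does not depend on $z$. For each value of these blocks, $\sum_ze^{-F_k(z)}\le1$. Summing over $z$, $\ell$ and $k$ gives
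$$\mathbb E{\textstyle\sum'}f_k\le(1+1/\Theta+o(1))\,\mathbb EK.\tag{17}$$

*Fluctuation.* Under the true law, given the history up to $v_{k-1}$, the sum $S_{J_k^*}$ is a martingale with bounded increments. Its second moment is $\mathbb E\sigma^2_{J_k^*}$ and its fourth moment is $O(\tau^2)$. Apply $\min(a,\Theta)\ge a-a^2/\Theta$ and sum over the epochs with $v_{k-1}\le T-1$. Removing the spoiled ones by Lemma 4, we obtain
$$\mathbb E{\textstyle\sum'}\psi_k^*\ge\big(\tfrac12-O(1/\Theta)-o(1)\big)\mathbb EK-o(T).\tag{18}$$

Combining (14)–(18) with Lemma 4 gives
$$(\rho'\tau+1+o(1))T\ \ge\ \big(b+1-O(1/\Theta)-o(1)\big)\mathbb EK-O(\ln b)\,\mathbb EK_{\rm ir}-2\mathcal D.$$
We have $\delta\ln b\to0$ and $\delta^{-3}\ln b=o(b)$. By (12), the right side is at least $b'\,\mathbb EK-o(b)\mathcal D-o(T)$. Now insert (11). The term $\frac12b'\mathcal D$ absorbs $o(b)\mathcal D$, and $b\beta\to0$. This proves (7).

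Finally, average (7) over the frames. Since $\tau\ge2D$,
$$\rho\tau\ge b'-1-o(1)=b-O(1/\Theta)-o(1).$$
Also $b(\tau-2D)/\tau\le b/(\beta\tau)\to0$. Letting $\Theta\to\infty$ completes the proof. ∎

### C. Delay Scaling with Limited Feedback

Let $D^*(\Delta,\rho)$ be the infimum of the mean delay over in-order strategies with feedback rate at most $\rho$ and outage at most $\Delta^\kappa$ per block.

**Theorem 4.** *Under the assumptions of Sections II and III, the following hold as $\Delta\downarrow0$.*

*(a) If $D\Delta^2\to0$ and $D\Delta/\ln(1/\Delta)\to\infty$, then*
$$\rho^*(\Delta,D)=\frac1{4D}\left[\ln\frac{\pi eV}{4D\Delta^2}+o(1)\right].$$

*(b) If $\rho/\Delta^2\to\infty$ and $\rho/\Delta\to0$, then*
$$D^*(\Delta,\rho)=\frac{1+o(1)}{4\rho}\,\ln\frac{\rho}{\Delta^2}.$$

*(c) $D^*(\Delta,\rho)=o(\Delta^{-2})$ if and only if $\rho/\Delta^2\to\infty$.*

*(d) $D^*(\Delta,\rho)=O(\Delta^{-1})$ requires $\rho=\Omega(\Delta\ln(1/\Delta))$.*

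*Proof.* Part (a) combines Theorems 2 and 3.

For (b), take $D=(1\pm\theta)(4\rho)^{-1}\ln(\rho/\Delta^2)$ with $\theta\in(0,1)$ fixed. Both values satisfy the conditions of (a), as is seen by treating $\rho\le\Delta^{3/2}$ and $\rho>\Delta^{3/2}$ separately. They give $\rho^*=(1+o(1))\rho/(1\pm\theta)$, so $D^*$ eventually lies between them.

In (c), sufficiency follows from (b) applied to $\min(\rho,\Delta^{3/2})$. Necessity follows from Theorem 3 with $D=\max(2D^*,\Delta^{-3/2})$.

For (d), suppose that $\rho=o(\Delta\ln(1/\Delta))$ along a subsequence. Theorem 3, with $D\Delta\to\infty$ sufficiently slowly, then excludes $D^*=O(\Delta^{-1})$. ∎

In particular, $\rho=\Delta^a$ with $1<a<2$ gives
$$D^*\sim\frac{2-a}4\,\Delta^{-a}\ln\frac1\Delta .$$
Every delay exponent between the two found in [1] is thus the optimal one at some feedback rate. Taking $X_t$ uniform and $Y_t$ constant gives the same law for streaming bits over, for example, a binary symmetric or packet erasure channel.

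## VI. Conclusions

For in-order delivery with polynomially small outage, we determined the least feedback entropy that permits a mean delay $\Delta^{-1}\ln(1/\Delta)\ll D\ll\Delta^{-2}$, to within a vanishing number of bits per $D$ blocks. In this range, no use of feedback improves asymptotically on acknowledging equal batches at equally spaced checkpoints. Our results do not give the exact tradeoff at $D\asymp\Delta^{-2}$ or $D\asymp\Delta^{-1}$. Nor do they cover out-of-order delivery, or give the exact cost of a constant-rate reverse link.

## Appendix: Proof of Theorem 1

Condition on $s_k$, and let the transmission of the batch continue indefinitely for the purpose of analysis. Note that $\alpha=O(\ln(1/\Delta))=o(\Delta\tau)$ and $\Delta\tau=o(\sqrt\tau)$.

*Wrong candidates.* Let $x$ first differ from the true batch in block $j+1$. Its strings $m_l(x)$ with $l>(j-\lambda)^+$ are independent of the outputs. If $x$ passes at checkpoint $i$, subtracting the two inequalities in (2) gives
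$$\sum_{(j-\lambda)^+<l\le i}\jmath(m_l(x);U_l)\ \ge\ \alpha+\sum_{l>j}\imath(x_l|Y_l).$$
Since $\sum_mP^*(m)e^{\jmath(m;u)}=1$, Markov's inequality bounds the probability of this event by $e^{-\alpha}\prod_{l>j}P(x_l|Y_l)$. Sum over $x$, $j$ and the checkpoints. Some wrong candidate passes with probability at most $\tau^2e^{-\alpha}=\epsilon/2$.

*The true batch.* Its channel terms $\jmath$ are i.i.d. and bounded, with mean $C$ and variance $V_c$, and are independent of the sources. Let $N^0$ be the first integer $i$ with $\Sigma_X(i,\tau)\ge\alpha$.

For $j\le\lambda$, the second condition in (2) holds automatically. For $j>\lambda$, the sum $\Sigma_X(j-\lambda,j)$ has mean at most $\Delta\tau-c\lambda+C$. By Hoeffding's inequality, all these conditions hold, and $|N^0-\tau|\le\lambda/2$, except with probability $e^{-\Omega(\tau^{1/3})}=o(\epsilon)$.

For a large enough constant $c_1$, Hoeffding's inequality also gives $\Sigma_X(i,\tau)\ge\alpha$ for all $i\ge N^0+c_1\alpha$, except with probability $O(e^{-\alpha})=o(\epsilon)$.

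Hence, with probability at least $1-\epsilon$, the batch is decoded correctly and $N_k$ lies between $N^0$ and the first checkpoint at or after $N^0+c_1\alpha$. We always have $N_k\le2\tau$, and $\tau^2\epsilon\to0$. The exceptional event is therefore negligible in the moments below.

*Moments.* Let $\xi$ be the centered sum of the channel terms in the first $N^0$ blocks. The overshoot at $N^0$ is bounded, so
$$cN^0=\sum_{l\le\tau}\imath_l-\xi+O(\alpha).\tag{19}$$
By Wald's identities, $\xi$ has mean zero given the sources, and
$$\mathbb E\xi^2=V_c\big(\nu\,\mathbb EN^0+O(1)\big)=(1+o(1))\,\tau V_cH/C .$$
Since the offset of the checkpoints is uniform,
$$\mathbb EN_k\le\frac{\tau H}c+\frac r2+O(\alpha)\le\tau-\frac{\theta\Delta\tau}{2c}.$$
The variable $\sum_l(\imath_l-\mathbb E[\imath_l\mid X_l])$ has variance $\tau V_s$ and is uncorrelated with $\xi$. As $r+\alpha=o(\sqrt\tau)$, equation (19) gives (4). The second bound in (3) follows from (4), because $\sum_l\mathbb E[\imath_l\mid X_l]$ has mean $c\tau-o(\sqrt\tau)$ and variance $O(\tau)$. ∎
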